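# The Limits of Shift Selection in the Diagonal Similarity Algorithm: A Factor 4/3 for Matrices and Intractability for Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Lyu asked how to select the shift in their diagonal similarity algorithm for the $H$-spectral radius $\rho$ of an index-cyclic symmetric positive tensor. We show that the answer changes completely between order two and order three.

For irreducible nonnegative matrices, the constant shift $\rho/3$ matches every sequence of nonnegative shifts within any factor greater than $4/3$ in the number of steps, up to an exponentially small error. We find the exact factor for every positive multiple of $\rho$, and $4/3$ is the smallest.

In every fixed order $m\ge3$, any nonempty finite subset of $[0,\rho)$ can be the set of fast shifts, with all other nonnegative shifts arbitrarily slow. It is PSPACE-hard to find a constant shift whose asymptotic rate is within an exponential factor of the best. For bounded, step-dependent shifts and a tolerance given in binary, it is NP-hard to approximate the least number of steps within an exponential factor.

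**Keywords:** nonnegative tensor; $H$-spectral radius; shift parameter; index-cyclic symmetric positive tensor; computational complexity

## 1. Introduction

Eigenvalues of tensors were introduced in 2005 by Qi [2] and Lim [3]. Let $\mathcal A=(a_{i_1\dots i_m})$ be a real tensor of order $m$ and dimension $n$. A real number $\lambda$ is an $H$-eigenvalue of $\mathcal A$ if some real $x\ne0$ satisfies $\mathcal Ax^{m-1}=\lambda x^{[m-1]}$, where

$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\qquad (x^{[t]})_i=x_i^t .$$

For a nonnegative tensor, the largest $H$-eigenvalue is the $H$-spectral radius $\rho=\rho(\mathcal A)$.

In 2009, Ng, Qi and Zhou [4] extended the power method to this problem. In 2010, Liu, Zhou and Ibrahim [5] added a positive shift to ensure convergence. Linear convergence was studied for weakly positive tensors in [6] and under weaker assumptions in [7–9]. In 2026, Wang and Lyu [1] introduced index-cyclic symmetric positive tensors and gave a linear convergence factor for Algorithm 1 with a constant shift. We also allow the shift to depend on the step.

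> **Algorithm 1: Diagonal similarity algorithm**
>
> **Step 0.** Take $\mathcal A^{(0)}=\mathcal A$, a tolerance $\varepsilon>0$, shifts $\boldsymbol\gamma=(\gamma_0,\gamma_1,\dots)$, and $k=0$.
>
> **Step 1.** Form the row sums $r_i^{(k)}=\sum_{i_2,\dots,i_m}a^{(k)}_{ii_2\dots i_m}$, their maximum $\bar r^{(k)}$ and their minimum $\underline r^{(k)}$.
>
> **Step 2.** Stop if $\Delta_k:=\bar r^{(k)}-\underline r^{(k)}<\varepsilon$.
>
> **Step 3.** Put $D_k=\operatorname{diag}\big((r_i^{(k)}+\gamma_k)^{1/(m-1)}\big)$ and $\mathcal A^{(k+1)}=D_k^{-(m-1)}\cdot\mathcal A^{(k)}\cdot D_k$. Increase $k$ and return to Step 1.

The experiments in [1] show that the shift matters. Its authors leave open how to select it and whether an optimal range exists.

Several earlier results bear on this question. Friedland, Gaubert and Han [7] bound the asymptotic convergence factor by linearizing at the eigenvector. Kolda and Mayo [10] choose shifts adaptively in a related eigenproblem, and Cipolla, Redivo-Zaglia and Tudisco [11] study shifts for $\ell^p$-eigenpairs. These results do not compare a run with the best run that any shifts could produce on the same input.

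For matrices, the closest work compares lazy, averaged and continuous-time versions of a Markov chain [12–14]. We borrow an idea used by Peres and Sousi [13] and Hermon and Peres [14, Proposition 1.8]: one random number of steps is written, up to a small error, as another plus an independent nonnegative number. We determine the sharp ratio at which this works for all shift sequences, including those that vary with the step.

This paper proves the following results for nonnegative shifts.

1. For irreducible matrices, the worst-case loss from using the shift $\theta\rho$ instead of the best sequence is exactly the factor
$$\psi(\theta)=\max\Big\{1+\theta,\ \frac{(1+\theta)^2}{4\theta}\Big\},$$
up to an exponentially small error in $\Delta_k$ (Theorem 2). Its minimum is $\psi(1/3)=4/3$.
2. For $m\ge3$, no such factor exists. The fast shifts can be any prescribed nonempty finite subset of $[0,\rho)$ (Theorem 3).
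3. For each fixed $m\ge3$, selecting a constant shift with a nearly optimal asymptotic rate is PSPACE-hard (Theorem 4). Selecting bounded, step-dependent shifts that are nearly optimal at a given tolerance is NP-hard (Theorem 5).

Our tensors are weakly positive, so they lie in the class of [1]. Unlike the hardness results of Hillar and Lim [15], ours do not come from the eigenproblem: every instance has $\rho=1$ and an explicit eigenvector.

Section 2 collects preliminary facts. Section 3 proves the results, Section 4 gives examples, and Section 5 concludes.

## 2. Related Definitions and Preliminary Results

Throughout, $d=m-1$, $n\ge2$, $\mathbf 1$ is the all-ones vector, and arithmetic is exact. For a positive diagonal matrix $X=\operatorname{diag}(x)$, the tensor $X^{-d}\cdot\mathcal A\cdot X$ has entries $a_{i_1\dots i_m}x_{i_1}^{-d}x_{i_2}\cdots x_{i_m}$. We call $i_1$ the *head* of an entry and $(i_2,\dots,i_m)$ its *tail*. A set of entries defines a digraph, with an arc from each head to each index of the corresponding tail.

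**Definition 1** ([6–8]). A nonnegative tensor is *weakly irreducible* if the digraph of its positive entries is strongly connected. It is *weakly positive* if $a_{ij\dots j}>0$ whenever $i\ne j$.

**Definition 2** ([1]). A *chain* is a cyclic list of positive entries with distinct heads such that each tail contains the next head, and each head occurs exactly $d$ times in all the tails together. A nonnegative tensor is *index-cyclic symmetric positive* if the digraph of its chain entries is strongly connected and has a vertex that receives an arc from every other vertex.

A weakly positive tensor has this property, because $a_{ij\dots j}$ and $a_{ji\dots i}$ form a chain.

**Theorem 1** ([7]). *A weakly irreducible nonnegative tensor has a positive eigenvector, unique up to scaling, and its eigenvalue is $\rho>0$.*

The shifts admitted in [1] satisfy

$$\varepsilon-a_{\min}<\gamma\le\tfrac12(\bar r^{(0)}+\underline r^{(0)}),\qquad a_{\min}=\min_i a_{i\dots i}. \tag{1}$$

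Subtracting $a_{\min}$ from the diagonal and adding it to every shift leaves all $\Delta_k$ unchanged. We therefore consider only shifts $\gamma_k\ge0$. All our examples have $a_{\min}=0$.

**Definition 3.** Let $\Delta_k(\boldsymbol\gamma)$ be the gaps produced by Algorithm 1 when the stopping test is ignored. A number $\gamma$ also denotes the constant sequence with that value. The *number of steps* and the *asymptotic factor* are

$$T(\varepsilon;\boldsymbol\gamma)=\inf\{k:\Delta_k(\boldsymbol\gamma)<\varepsilon\},\qquad R(\gamma)=\limsup_{k\to\infty}\Delta_k(\gamma)^{1/k}.$$

The *asymptotic rate* is $-\ln R(\gamma)$.

Any estimate $\Delta_k\le\alpha\Delta_{k-1}$, such as that of [1], must have $\alpha\ge R(\gamma)$. The next lemma gives the standard vector form of the algorithm.

**Lemma 1.** *Let $\mathcal A$ be nonnegative and weakly irreducible, with positive eigenvector $v$, and let $V=\operatorname{diag}(v)$. Put $\mathcal S=\rho^{-1}V^{-d}\cdot\mathcal A\cdot V$ and $G(y)=\mathcal S(y^{[1/d]})^d$. Define*

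$$y^{(0)}=v^{[-d]},\qquad y^{(k+1)}=\frac{\gamma_ky^{(k)}+\rho\,G(y^{(k)})}{\gamma_k+\rho}. \tag{2}$$

*Then $r_i^{(k)}=\rho\,G_i(y^{(k)})/y_i^{(k)}$. The intervals $[\min y^{(k)},\max y^{(k)}]$ are nested and decreasing. So are the intervals $[\underline r^{(k)},\bar r^{(k)}]$, and these contain $\rho$.*

**Proof.** Let $X_k=\operatorname{diag}((y^{(k)})^{[1/d]})$. Suppose that $\mathcal A^{(k)}=\rho X_k^{-d}\cdot\mathcal S\cdot X_k$, as is true for $k=0$. This gives the formula for $r_i^{(k)}$. By (2), $X_kD_k$ is then a scalar multiple of $X_{k+1}$, which completes the induction.

All row sums of $\mathcal S$ equal $1$. Thus $G_i(y)$ is a convex combination of geometric means of coordinates of $y$, and it lies in $[\min y,\max y]$. This proves the first nesting. Considering a largest and a smallest coordinate gives $\underline r^{(k)}\le\rho\le\bar r^{(k)}$.

For the second nesting, apply the monotone homogeneous map $y\mapsto\gamma_ky+\rho G(y)$ to

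$$(\gamma_k+\underline r^{(k)})y^{(k)}\le(\gamma_k+\rho)y^{(k+1)}\le(\gamma_k+\bar r^{(k)})y^{(k)}.\qquad\square$$

## 3. Shift Selection and Its Limits

### 3.1. Matrices

For matrices, $K$ steps apply a polynomial with $K$ linear factors. We first show that every such polynomial almost divides a sufficiently high power of one fixed linear factor, with a nonnegative quotient. Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients.

**Lemma 2.** *Let $4/3\le b_0<b$. There are $c,C>0$, depending only on $b_0$ and $b$, with the following property. Let*

$$q(z)=1-s+sz,\qquad p(z)=\prod_{l=1}^K(1-s_l+s_lz),$$

*where $s,s_l\in[0,1]$ and $\min\{s,4s(1-s)\}\ge1/b_0$. For every integer $N\ge bK$, some polynomial $g$ with nonnegative coefficients satisfies*

$$\|q^N-pg\|_1\le Ce^{-cN}.$$

**Proof.** Bounded $N$ is covered by $g=0$, so assume that $N$ is large in terms of $b_0$ and $b$. We use the saddle point method.

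(I) The functions $f_t(\zeta)=\log(1-t+te^\zeta)$, $0\le t\le1$, are analytic and uniformly bounded on $|\zeta|\le1/2$. Put $F=Nf_s-\sum_lf_{s_l}$. Since $K\le N$, Cauchy's estimates give an absolute constant $C_0$ such that $|F''|,|F'''|\le C_0N$ on $|\zeta|\le1/4$. Moreover, $F(0)=0$ and

$$F'(0)=Ns-\sum_l s_l\ge\Big(\frac1{b_0}-\frac1b\Big)N,$$

$$F''(0)=Ns(1-s)-\sum_l s_l(1-s_l)\ge\frac14\Big(\frac1{b_0}-\frac1b\Big)N.$$

Also, $0\le f_t'\le1$ on the real axis. Hence there are $a>0$ and $0<\delta\le1/8$, depending only on $b_0$ and $b$, such that

$$\operatorname{Re}F''(\zeta)\ge2aN\ \text{ for }|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|\le\delta,\qquad 0<F'\le N\ \text{ on }[-\delta,\delta]. \tag{3}$$

(II) Put $\epsilon=e^{-a\delta^2N}$. For $j\in\mathbb Z$, define

$$g_j=\frac1{2\pi\mathrm i}\int_{-\mathrm i\delta}^{\mathrm i\delta}e^{H(\zeta)}\,d\zeta,\qquad H(\zeta)=F(\zeta)-j\zeta .$$

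These numbers are real by conjugate symmetry. We claim that

$$g_j\ge-\epsilon\ \text{ for all }j,\qquad |g_j|\le\epsilon\ \text{ for }j\notin[0,N]. \tag{4}$$

Let $u$ minimize the convex function $H$ on $[-\delta,\delta]$. Then $H\le0$ between $0$ and $u$. By (3) and Taylor's formula,

$$\operatorname{Re}H(\xi+\mathrm i\phi)\le H(\xi)-aN\phi^2\qquad(\xi,\phi\in[-\delta,\delta]).$$

Move the path of integration to $\operatorname{Re}\zeta=u$. The two horizontal segments together contribute at most $\epsilon/2$ in absolute value. There are two cases for the vertical segment.

(i) Suppose that $u=\pm\delta$. By (3), this case includes all $j\notin[0,N]$. Here $uH'(u)\le0$, so $0=H(0)\ge H(u)+aN\delta^2$. The vertical segment therefore contributes at most $\epsilon/2$ in absolute value, and $|g_j|\le\epsilon$.

(ii) Suppose that $|u|<\delta$. Then $H'(u)=0$, and $\Phi(\phi)=H(u+\mathrm i\phi)-H(u)$ satisfies

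$$|\operatorname{Im}\Phi|\le C_0N|\phi|^3,\qquad -C_0N\phi^2\le\operatorname{Re}\Phi\le-aN\phi^2.$$

For large $N$, we get $\operatorname{Re}e^\Phi\ge\frac12e^{-C_0N\phi^2}$ on $|\phi|\le N^{-2/5}$. Consequently

$$\int_{-\delta}^{\delta}\operatorname{Re}e^{\Phi}\,d\phi\ge e^{-C_0}N^{-1/2}-2\delta e^{-aN^{1/5}}>0.$$

The vertical contribution is positive, so $g_j\ge-\epsilon$. This proves (4).

(III) Set $g(z)=\sum_{j=0}^N\max\{g_j,0\}z^j$. By (4), its $j$th coefficient is within $\epsilon$ of $g_j$ for every $j\in\mathbb Z$. The coefficients $p_l$ of $p$ are nonnegative and sum to $1$, and

$$\sum_lp_lg_{j-l}=\frac1{2\pi}\int_{-\delta}^{\delta}q(e^{\mathrm i\phi})^Ne^{-\mathrm ij\phi}\,d\phi .$$

The same integral over $[-\pi,\pi]$ is the $j$th coefficient of $q^N$. For $\delta\le|\phi|\le\pi$,

$$|q(e^{\mathrm i\phi})|^2=1-4s(1-s)\sin^2(\phi/2)\le\lambda:=1-b_0^{-1}\sin^2(\delta/2)<1.$$

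Since $q^N-pg$ has degree at most $2N$, its norm is at most $(2N+1)(\epsilon+\lambda^{N/2})$. $\square$

**Theorem 2.** *For an irreducible nonnegative matrix with Perron vector $v$, put $\kappa=\max v/\min v$.*

*(a) Let $4/3\le b_0<b$. There are $c,C>0$, depending only on $b_0$ and $b$, such that*

$$\Delta_N(\theta\rho)\le\Delta_K(\boldsymbol\gamma)+C\kappa\,\bar r^{(0)}e^{-cN}\qquad\text{whenever }N\ge bK. \tag{5}$$

*This holds for every irreducible nonnegative matrix, every sequence $\boldsymbol\gamma$ of nonnegative shifts, and every $\theta>0$ with $\psi(\theta)\le b_0$.*

*(b) If $\theta>0$ and $0<b<\psi(\theta)$, then no constants $c,C>0$ make (5) true, even for weakly positive matrices with zero diagonal and constant sequences $\boldsymbol\gamma$.*

**Proof.** (a) In Lemma 1, $G(y)=Py$ for a stochastic matrix $P$. Scale $v$ so that $\mathbf 1\le y^{(0)}\le\kappa\mathbf 1$. Apply Lemma 2 with $s=1/(1+\theta)$ and $s_l=\rho/(\rho+\gamma_{l-1})$. The two runs produce $z=p(P)y^{(0)}$ and $y=q(P)^Ny^{(0)}\ge\mathbf 1$.

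Let $\underline r$ and $\bar r$ be the bounds after $K$ steps with $\boldsymbol\gamma$, so that $\underline rz\le\rho Pz\le\bar rz$. The matrix $g(P)$ is nonnegative and commutes with $P$. Hence $z'=g(P)z$ satisfies the same inequalities. Since $\|y-z'\|_\infty\le\epsilon:=C\kappa e^{-cN}$, we obtain

$$(\underline r-2\bar r^{(0)}\epsilon)\,y\le\rho Py\le(\bar r+2\bar r^{(0)}\epsilon)\,y.$$

This is (5) with $4C$ in place of $C$.

(b) Let $\Pi$ be a permutation matrix with zero diagonal. Let $u\neq0$ be the real part of an eigenvector orthogonal to $\mathbf 1$, with eigenvalue $\omega$, scaled so that $\mathbf 1+u>0$. For $0<\eta<1$, put

$$P=(1-\eta)\Pi+\eta\,\frac{\mathbf 1\mathbf 1^{T}-I}{n-1},\qquad Y=\operatorname{diag}(\mathbf 1+u),\qquad A=Y^{-1}PY.$$

Then $\rho=1$ and $y^{(0)}=\mathbf 1+u$. By Lemma 1, $\Delta_k$ lies between two constant multiples of $\|(P-I)y^{(k)}\|_2$. Since $P$ is normal,

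$$R(\gamma)=\frac{|\gamma+\mu|}{\gamma+1},\qquad\mu=(1-\eta)\omega-\frac{\eta}{n-1}.$$

If (5) held, taking $K=\lfloor N/b\rfloor$ would give

$$R(\theta)\le\max\{R(\gamma)^{1/b},e^{-c}\}. \tag{6}$$

First, let $\Pi$ consist of two transpositions and take $\omega=1$. As $\eta\to0$, the ratio $\ln R(0)/\ln R(\theta)$ tends to $1+\theta$.

Second, let $\Pi$ be an $n$-cycle and take $\omega=e^{2\pi\mathrm i/n}$. As $\eta\to0$,

$$R(\gamma)^2\to1-\frac{\gamma}{(1+\gamma)^2}|1-\omega|^2.$$

If we then let $n\to\infty$, the ratio $\ln R(1)/\ln R(\theta)$ tends to $(1+\theta)^2/(4\theta)$.

In both families $R(\theta)\to1$. One of the two limiting ratios exceeds $b$, which contradicts (6). $\square$

**Remark 1.** For all $\varepsilon,\varepsilon'>0$, inequality (5) gives

$$T(\varepsilon+\varepsilon';\theta\rho)\le1+\max\Big\{b\,T(\varepsilon;\boldsymbol\gamma),\ \frac1c\ln\frac{C\kappa\bar r^{(0)}}{\varepsilon'}\Big\}. \tag{7}$$

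If $\underline a$ is the least positive entry, then $a_{ij}v_j\le\rho v_i$ implies $\kappa\le(\bar r^{(0)}/\underline a)^{n-1}$. Thus the logarithmic term is polynomial in the length of a rational input and involves no spectral gap.

**Remark 2.** The constant $4/3$ also governs the *linearized* iteration in every order. For a weakly irreducible tensor, let $\Lambda(\gamma)$ be the maximum of $|\gamma+\rho\mu|/(\gamma+\rho)$ over the eigenvalues $\mu\ne1$ of the stochastic matrix $G'(\mathbf 1)$. For $\gamma>0$, we have $R(\gamma)\le\Lambda(\gamma)$ by [7, Corollary 5.2]. Comparing terms in the identity

$$1-|1-s+s\mu|^2=s(1-|\mu|^2)+s(1-s)|1-\mu|^2$$

gives $1-\Lambda(\rho/3)^2\ge\frac34(1-\Lambda(\gamma)^2)$ for every $\gamma\ge0$. We show next that the actual factor $R$ obeys no such inequality when $m\ge3$.

### 3.2. Tensors of Order at Least Three

Fix $m\ge3$. We make differences of coordinates follow a prescribed quadratic recurrence. To handle signs, we use the standard device of doubling the coordinates.

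**Definition 4.** Let $0<\eta\le\beta\le1/2$. A *signal system* on the signals $1,\dots,\ell$ consists of:

- a real $\ell\times\ell$ matrix $L$ whose last row is $(0,\dots,0,1-\eta)$ and whose other rows have absolute sum at most $1-\beta$;
- for each signal $j$, a set $E_j$ of pairs of signals, called its *inputs*;
- a set of *active* signals.

We associate with it a tensor of dimension $n=2\ell+1$, with indices $0$ and $j\pm$ for $1\le j\le\ell$. Write $y=x^{[d]}$, $L^\pm_{jl}=\max\{\pm L_{jl},0\}$ and $\beta_j=1-\sum_l|L_{jl}|$. Put

$$G_0=\frac{y_{\ell+}+y_{\ell-}}4+\frac1{4\ell}\sum_{j=1}^{\ell}(y_{j+}+y_{j-}),$$

$$G_{j\pm}=\sum_l\big(L^+_{jl}\,y_{l\pm}+L^-_{jl}\,y_{l\mp}\big)+\frac{\beta_j}3\big(y_0+G_0+Q_j^\pm\big),$$

where $Q_j^\pm=y_0$ if $E_j=\emptyset$, and otherwise

$$Q_j^\pm=\frac{x_0^{d-2}}{2|E_j|}\sum_{(a,b)\in E_j}\big(x_{a+}x_{b\pm}+x_{a-}x_{b\mp}\big).$$

Each $G_i$ is a form of degree $d$ in $x$ with nonnegative coefficients summing to $1$. Placing each coefficient in one corresponding entry defines a tensor $\mathcal S$.

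Let $X$ be diagonal, with entry $1+1/d$ at $j+$ for each active $j$, and $1$ elsewhere. The *tensor of the system* is $\mathcal A=X^{-d}\cdot\mathcal S\cdot X$.

This tensor is weakly positive and has $a_{0\dots0}=0$. The positive vector $X^{-1}\mathbf 1$ is an eigenvector with eigenvalue $1$, so $\rho=1$. For rational data, $\mathcal A$ is rational and computable in polynomial time.

By Lemma 1, the coordinates of $y^{(k)}$ stay in $[1,3]$ and the row sums stay in $[1/3,3]$. In particular, the range (1) contains $(\varepsilon,2/3]$ and is contained in $[0,3]$.

The *value* of signal $j$ is $w_j^{(k)}=y_{j+}^{(k)}-y_{j-}^{(k)}$. Its initial value is at least $1$ if $j$ is active, and $0$ otherwise.

**Lemma 3.** *Run Algorithm 1 on the tensor of a signal system, with nonnegative shifts.*

*(a) There are numbers $\omega_{ab}^{(k)}\ge\omega_0:=1/(54d^2)$ such that*

$$(1+\gamma_k)w_j^{(k+1)}=\gamma_kw_j^{(k)}+(Lw^{(k)})_j+\frac{\beta_j}{|E_j|}\sum_{(a,b)\in E_j}\omega^{(k)}_{ab}w_a^{(k)}w_b^{(k)}. \tag{8}$$

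*The last term is absent if $E_j=\emptyset$.*

*(b) If $w_\ell^{(k)}=0$ and $\gamma_k\le1$ for all $k$, then $\Delta_k\le4(1-\beta/12)^k$.*

*(c) In all cases, $\Delta_k\ge\eta\,|w_\ell^{(k)}|/9$.*

**Proof.** (a) Put $\xi_a=x_{a+}-x_{a-}$. For $E_j\neq\emptyset$,

$$Q_j^+-Q_j^-=\frac{x_0^{d-2}}{2|E_j|}\sum_{(a,b)\in E_j}\xi_a\xi_b .$$

The mean value theorem gives $w_a=d\,\tau_a\xi_a$ with $\tau_a\in[1,3]$. Subtracting rows $j+$ and $j-$ of (2) yields (8), with $\omega_{ab}=x_0^{d-2}/(6d^2\tau_a\tau_b)$.

(b) Write $\operatorname{osc}y=\max y-\min y$. Every $G_i$ puts total weight at least $\beta/6$ on $y_{\ell+}$ and $y_{\ell-}$, and these two coordinates are equal. Hence $\operatorname{osc}G(y)\le(1-\beta/6)\operatorname{osc}y$. By (2), each step multiplies the oscillation by at most $1-\beta/12$. Finally, $\operatorname{osc}y^{(0)}\le2$ and $|r_i^{(k)}-1|\le\operatorname{osc}y^{(k)}$.

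(c) Every $G_i$ contains $G_0$ with weight at least $\eta/3$. At a largest coordinate this gives $1-r_i\ge\eta(\max y-G_0)/9$. At a smallest coordinate it gives $r_i-1\ge\eta(G_0-\min y)/9$. Add the two inequalities and use $\operatorname{osc}y\ge|w_\ell|$. $\square$

From now on, the name of a signal also denotes its value. Unless stated otherwise, signals are inactive, input sets are empty, and entries of $L$ are zero. We use two components.

**Flags.** A *flag* is an inactive signal whose row of $L$ has only a diagonal entry. This entry is $1-\eta$ for the last signal and $1/2$ otherwise. Each input of a flag is either a square $(a,a)$ or a pair of previously defined flags.

By (8) and induction, a flag $f$ is nonnegative and satisfies

$$f^{(k+1)}\ge L_{ff}f^{(k)}. \tag{9}$$

It becomes positive if and only if one of its input products is nonzero at some step. We then say that it is *raised*, and it stays positive afterwards.

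If the last signal is a flag and the shift $\gamma$ is constant, then Lemma 3 and (9) give

$$\begin{aligned}R(\gamma)&\ge1-\eta&&\text{if the last flag is raised},\\ R(\gamma)&\le1-\beta/12&&\text{if it is never raised and }\gamma\le1.\end{aligned} \tag{10}$$

**Detectors.** For $0\le\theta\le1-\beta$, a *$\theta$-detector* has three signals $u,u',u''$. The signal $u$ is active, $L_{uu}=-\theta$, $L_{u'u}=1/2$, and the *output* $u''$ has the input $(u,u')$.

Let the shift $\gamma$ be constant. The product $uu'$ vanishes at step $0$. If $\gamma=\theta$, then $u$ vanishes from step $1$ on. If $\gamma\ne\theta$, then $uu'\neq0$ at step $1$, so $u''\ne0$ at step $2$. Thus the output vanishes at all steps if and only if $\gamma=\theta$.

**Theorem 3.** *Let $m\ge3$, let $\Theta\subset[0,1)$ be finite and nonempty, and put $\beta=\min\{1/2,\,1-\max\Theta\}$. For every $0<\eta\le\beta$, there is a weakly positive tensor of order $m$ and dimension $10|\Theta|-1$, with $\rho=1$, such that*

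$$R(\gamma)\le1-\frac\beta{12}\quad(\gamma\in\Theta),\qquad R(\gamma)\ge1-\eta\quad(\gamma\in[0,\infty)\setminus\Theta).$$

**Proof.** Write $\Theta=\{\theta_1,\dots,\theta_r\}$. For each $i$, take a $\theta_i$-detector and a flag $f_i$ whose input is the square of its output. Put $h_1=f_1$. For $i\ge2$, add a flag $h_i$ with the input $(h_{i-1},f_i)$. Let $h_r$ be the last signal.

There are $5r-1$ signals. Since raised flags stay positive, $h_r$ is raised exactly when all the $f_i$ are raised, that is, when $\gamma\notin\Theta$. Apply (10). $\square$

Since $\eta$ is arbitrary, a range of shifts that omits even one value of $\gamma/\rho$ in $[0,1)$ loses an unbounded factor in the rate, already in dimension nine. The next theorem concerns rules that inspect the whole tensor before choosing.

**Theorem 4.** *Fix $m\ge3$. Consider rational weakly positive tensors of order $m$ and dimension $n$, with $\rho=1$, for which some $\gamma^*\in\{1/4,1/2\}$ satisfies*

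$$R(\gamma^*)\le\frac{23}{24},\qquad R(\gamma)\ge1-2^{-n}\quad\text{for all }\gamma\ge0,\ \gamma\ne\gamma^*.$$

*It is PSPACE-hard to decide whether $\gamma^*=1/4$ or $\gamma^*=1/2$. In particular, it is PSPACE-hard to find a constant nonnegative shift with $R(\gamma)<1-2^{-n}$.*

**Proof.** Take a language in PSPACE and a deterministic one-tape machine that decides it in polynomial space.

We use the usual local description of a computation. For a given input, a configuration is a cyclic word of polynomial length over a fixed alphabet. Each letter records a tape symbol and, at the head, the state. The next letter in cell $i$ is a fixed function $\varphi$ of the letters in cells $i-1,i,i+1$. Halting configurations do not change.

Let $B_{i,\sigma,\tau}$ be the statement that cells $i$ and $i+1$ contain $\sigma$ and $\tau$. It holds at time $k+1$ if and only if both members of some pair

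$$\big(B_{i-1,\sigma_1,\sigma_2},\,B_{i+1,\sigma_3,\sigma_4}\big),\qquad\varphi(\sigma_1,\sigma_2,\sigma_3)=\sigma,\quad\varphi(\sigma_2,\sigma_3,\sigma_4)=\tau, \tag{11}$$

hold at time $k$.

Put $\theta_1=1/4$ and $\theta_2=1/2$. For $t=1,2$, make a copy of the statements as signals. In copy $t$, the signal $B_{i,\sigma,\tau}$ has the diagonal entry $-\theta_t$ in $L$, and its inputs are the pairs (11) in that copy. It is active if its statement holds initially.

When $\gamma=\theta_t$, the linear terms of (8) cancel in copy $t$. By induction, each signal of that copy is then nonnegative, and it is positive at step $k$ exactly when its statement holds at time $k$.

For $t=1,2$, add a $\theta_t$-detector and a flag $f_t$.

- The inputs of $f_1$ are the square of the first detector's output and the squares of the signals in copy $1$ whose letter $\sigma$ contains the rejecting state.
- The inputs of $f_2$ are the square of the second detector's output and the squares of the signals in copy $2$ whose letter $\sigma$ contains the accepting state.

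The last signal is a flag with the input $(f_1,f_2)$. Take $\beta=1/2$ and $\eta=2^{-n}$. The construction takes polynomial time.

The flag $f_1$ is never raised exactly when $\gamma=1/4$ and the machine accepts. The flag $f_2$ is never raised exactly when $\gamma=1/2$ and the machine rejects. Hence the last flag is raised for every shift but one, and that shift tells whether the machine accepts. The bounds follow from (10). $\square$

In Theorem 4, the slow phase may begin only after exponentially many steps. We now treat a finite tolerance and step-dependent shifts, which is the setting of (7).

**Theorem 5.** *Fix $m\ge3$. The input is a rational weakly positive tensor of order $m$ and dimension $n$, with $\rho=1$ and $\bar r^{(0)}\le3$, together with a rational $\varepsilon\in(0,1)$ such that $\ln(1/\varepsilon)=O(n\ln n)$. It is NP-hard to distinguish the following cases.*

*(i) Some sequence of shifts in $(\varepsilon,1/2]$ has $T(\varepsilon;\boldsymbol\gamma)\le1+24\ln(4/\varepsilon)$.*

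*(ii) Every sequence of shifts in $[0,3]$ has $T(2^n\varepsilon;\boldsymbol\gamma)>2^n$.*

**Proof.** Consider a graph with vertices $1,\dots,\nu$ and $M\ge1$ edges, and an integer $1\le K\le\nu$. It is NP-hard to distinguish graphs with a vertex cover of size $K$ from graphs with no cover of size at most $K+1$. Indeed, take two disjoint copies of an instance of Vertex Cover [16] and double the budget.

Use the following signals.

- Each vertex $i$ has an active signal $u_i$ with diagonal entry $-\theta_i$, where $\theta_i=i/(2\nu)$.
- Each edge $ij$ has a signal $z_{ij}$ with diagonal entry $-1/2$ and the input $(u_i,u_j)$.
- A clock consists of $t_0,\dots,t_{K+1}$, with $t_0$ active and $L_{t_0t_0}=L_{t_{l+1}t_l}=1/2$ for $0\le l\le K$.
- Each edge has a further signal $z'_{ij}$ with the input $(z_{ij},t_{K+1})$.
- The last signal is a flag whose inputs are the squares of all the $z'_{ij}$.

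Take $\beta=1/2$, $\eta=2^{-n}$ and

$$h=\frac{\omega_0^2}{98\,(16\nu)^{2K+2}\,8^{K+2}},\qquad\varepsilon=\frac{\eta^3\omega_0h^2}{144M}.$$

Since $n$ exceeds $\nu$, $K$ and $M$, we have $\ln(1/\varepsilon)=O(n\ln n)$. For shifts in $[0,3]$, induction in (8) gives

$$t_l^{(k)}=0\quad(k<l),\qquad t_l^{(k)}\ge8^{-k}\quad(k\ge l),\qquad u_i^{(k)}=u_i^{(0)}\prod_{l<k}\frac{\gamma_l-\theta_i}{1+\gamma_l}. \tag{12}$$

(I) Suppose that there is a cover of size $K$. Use its numbers $\theta_i$ as the first $K$ shifts, and use $1/2$ afterwards. For every edge $ij$, the product $u_iu_j$ vanishes from step $K$ on. By (8), $z_{ij}$ vanishes from step $K+1$ on. Before that step, $t_{K+1}=0$.

Thus all the $z'_{ij}$ vanish at every step, and the last flag is never raised. Lemma 3(b) gives $\Delta_k\le4e^{-k/24}$, which proves (i).

(II) Now take any shifts in $[0,3]$. Call a vertex $i$ *marked* if $|\gamma_k-\theta_i|<1/(4\nu)$ for some $k\le K$. Each shift marks at most one vertex, so at most $K+1$ vertices are marked. We prove that

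$$T(2^n\varepsilon;\boldsymbol\gamma)>2^n\quad\text{unless the marked vertices form a cover.} \tag{13}$$

This gives (ii) when there is no cover of size at most $K+1$.

Let $ij$ be an edge with both ends unmarked. By (12),

$$|u_i^{(K+1)}u_j^{(K+1)}|\ge(16\nu)^{-2K-2}.$$

For $z=z_{ij}$ and for $z=z'_{ij}$, equation (8) has the form

$$(1+\gamma_k)z^{(k+1)}-(\gamma_k+\lambda)z^{(k)}=I_k,\qquad\lambda\in\{-1/2,0\},$$

where $I_k$ is the input term. Hence $\max\{|z^{(k)}|,|z^{(k+1)}|\}\ge|I_k|/7$.

Applying this to $z_{ij}$ at step $K+1$, we find $k\in\{K+1,K+2\}$ with

$$|z_{ij}^{(k)}|\ge\omega_0(16\nu)^{-2K-2}/14.$$

At that step, $t_{K+1}^{(k)}\ge8^{-K-2}$. A second application gives $|z'_{ij}|\ge h$ at some step no later than $K+3$. One step afterwards, the last flag is at least $\eta\omega_0h^2/(4M)$. By (9) and Lemma 3(c),

$$\Delta_k\ge\frac{\eta^2\omega_0h^2}{36M}(1-\eta)^k\qquad(k\ge K+4).$$

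Take $k=2^n=1/\eta$. Since $(1-\eta)^{1/\eta}\ge1/4$, we get $\Delta_{2^n}\ge2^n\varepsilon$. The gaps are nonincreasing, so (13) follows. $\square$

By a *polynomial-time shift rule* we mean an algorithm that, given rational $(\mathcal A,\varepsilon)$ and $k$, outputs a rational $\gamma_k\in[0,\bar r^{(0)}]$ in time polynomial in $k$ and the input length. Let $T^*(\varepsilon)$ be the least number of steps over all sequences of shifts in this interval.

**Corollary 1.** *Fix $m\ge3$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time shift rule has $T(2\varepsilon;\boldsymbol\gamma)$ bounded by a polynomial in $T^*(\varepsilon)$ and the input length on all rational index-cyclic symmetric positive tensors of order $m$.*

**Proof.** Apply such a rule to the instance in Theorem 5 and compute its first $K+1$ shifts. If there is a cover of size $K$ and $n$ is large, then $T(2\varepsilon;\boldsymbol\gamma)\le2^n$. By (13), the marked vertices form a cover. If there is no cover of size at most $K+1$, they do not. Testing the marked set therefore distinguishes the two cases in polynomial time. $\square$

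## 4. Examples

The figures in this section come from exact formulas and proved inequalities.

**Example 1.** Table 1 lists the factor in Theorem 2 for several shifts.

**Table 1.** Worst-case factor of the shift $\theta\rho$ for matrices.

| $\theta$ | $1/100$ | $1/10$ | $1/5$ | $1/3$ | $1/2$ | $1$ |
|---|---|---|---|---|---|---|
| $\psi(\theta)$ | $25.5025$ | $3.025$ | $1.8$ | $4/3$ | $1.5$ | $2$ |

The factor is at most $2$ exactly when $3-2\sqrt2\le\theta\le1$. A rough estimate of $\rho$ therefore suffices. For instance, $\gamma=\underline r^{(0)}$ lies in this range whenever $\bar r^{(0)}\le5\underline r^{(0)}$.

If the diagonal is first reduced by $a_{\min}$, as in Section 2, the choice $\theta=1/3$ corresponds to the shift $(\rho-4a_{\min})/3$ for the original matrix.

**Example 2.** The failure of the matrix comparison is already visible for $m=n=3$. For $0<\eta<1/2$, let the nonzero entries of $\mathcal A$ be

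$$a_{112}=4(1-\eta),\quad a_{133}=4\eta,\quad a_{212}=\frac{1-\eta}4,\quad a_{233}=\frac\eta4,\quad a_{312}=\eta,\quad a_{333}=1-\eta .$$

The chains $(a_{112},a_{233},a_{312})$ and $(a_{133},a_{312},a_{212})$ show that $\mathcal A$ is index-cyclic symmetric positive. In Lemma 1, we have $\rho=1$ and $y^{(0)}=(1,16,4)$. With $g=\sqrt{y_1y_2}$,

$$G_1=G_2=(1-\eta)g+\eta y_3,\qquad G_3=\eta g+(1-\eta)y_3 .$$

The shift $0$ gives $y^{(1)}=(4,4,4)$, so the algorithm ends after one step.

The shift $1/3$ gives $y^{(1)}=(13/4,7,4)$. Thus $\sigma=g-y_3$ satisfies $\sigma^{(1)}>0.7$. By the Cauchy–Schwarz inequality,

$$g^{(k+1)}\ge\tfrac14g^{(k)}+\tfrac34G_1(y^{(k)}),$$

and so $\sigma^{(k+1)}\ge(1-3\eta/2)\sigma^{(k)}$. Since $r_3-1=\eta\sigma/y_3$ and $y_3\le7$, we obtain

$$\Delta_k(1/3)>\frac\eta{10}\Big(1-\frac{3\eta}2\Big)^{k-1}\qquad(k\ge1).$$

For $\eta=10^{-6}$ and the tolerance $10^{-8}$ used in [1], the shift $0$ takes one step, while the shift $\rho/3$ takes more than $1{,}500{,}000$.

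## 5. Conclusions

For matrices, the question in [1] has a sharp answer. Apart from an exponentially small error, tuning nonnegative shifts gains at most a factor $4/3$ over the shift $\rho/3$, and every other positive multiple of $\rho$ has a worse guarantee.

For index-cyclic symmetric positive tensors of order at least three, the possible gain is unbounded. Realizing it is PSPACE-hard for the asymptotic rate of a constant shift, and NP-hard for bounded, step-dependent shifts at a given tolerance.

The hard instances use exact cancellations, and the tolerance in Theorem 5 is exponentially small. We have not determined the complexity of finding the best *constant* shift at a finite tolerance. We also leave open the case of tensors that are invariant under all permutations of their indices.
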